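# EXACT AND ACCELERATED DISTRIBUTED MAX-VAR GENERALIZED CCA UNDER TWO-WAY COMPRESSION: A FRACTION OF A BIT PER ENTRY FOR TALL VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed generalized canonical correlation analysis (GCCA) extracts a common representation from views stored at different nodes. With compressed uplink and downlink messages, the existing geometric guarantee for MAX-VAR GCCA reaches only a neighborhood of the solution, and its failure probability grows with the iteration count. This work proposes an algorithm that converges to the exact solution, given a lower bound $g$ on the relative eigengap, a bound on the initial angle, and linearly convergent local solvers. Suppose that the smallest wanted eigenvalue is proportional to the number of views. Then, after a start-up independent of $\varepsilon$, any $\delta$-compressor yields accuracy $\varepsilon$ in $O(\delta^{-1}g^{-1/2}\log(1/\varepsilon))$ rounds, which is optimal for linear-span methods. Unbiased compressors with evenly spread errors pass this barrier. For them, the factor $\delta^{-1}g^{-1/2}$ becomes $g^{-1/2}+\delta^{-1}(1+\rho^{1/4}g^{-1/2})$, where $\rho$ is a supplied spectral bound that can be taken small when entities far outnumber features. Hence, with shared randomness and a few scalars per message, about $\max\{\rho^{1/4},\sqrt g\}$ bits per entry retain the accelerated uncompressed rate.

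***Index Terms*—** Distributed GCCA, error feedback, acceleration, communication complexity.

## 1. INTRODUCTION

*Generalized canonical correlation analysis* (GCCA) looks for the components shared by several views of the same entities. Its MAX-VAR formulation [3] is an eigenvalue problem, and it can be solved without pooling the views [4]. However, each iteration exchanges a matrix with one row per entity, and a small eigengap calls for many iterations.

Shrestha and Fu [1, 2] reduced this overhead by compressing both links with error feedback. Their algorithm, `CuteMaxVar`, provably approaches a neighborhood of the optimum at the power-method rate. Related results exist for other problems. Quantized Riemannian descent finds one leading eigenvector without acceleration [5], and error feedback reaches stationary points on the Stiefel manifold [6]. The accelerated noisy power method [7] needs products with error $O(\varepsilon)$. Supplying them by repeated compression costs order $\delta^{-1}g^{-1/2}\log^2(1/\varepsilon)$ rounds.

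In convex optimization, the analogous factor $\delta^{-1}\sqrt{\text{condition number}}$ is optimal up to logarithms [8]. It can be lowered by independent uplinks [9], or by random projections when the Hessian has small trace [10]. The first device does not compress the downlink. The second does not apply directly, since the shifted matrices of an eigenvalue problem have large trace. Fourth-root savings are also familiar from variance-reduced eigenvector and CCA solvers [11, 12], which sample data rows at full precision.

In this work, we keep the architecture and the compressor assumption of [1], and redesign the updates. Given bounds on the eigengap and the initial angle, and linearly convergent local solvers, we obtain exact convergence at an accelerated rate for every $\delta>0$. We then show that the cost of compression falls when the compression errors are unbiased and evenly spread. The reason is that the views project most of such errors away. For tall enough views and small $\varepsilon$, the number of sign bits sent no longer depends on the eigengap. It then matches, scalars aside, a lower bound for arbitrary protocols.

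## 2. PROBLEM STATEMENT

Node $i\in\{1,\dots,I\}$, $I\ge2$, stores $X_i\in\mathbb R^{J\times N_i}$. For $K<J$, MAX-VAR GCCA is

$$\min_{G,\{Q_i\}}\ \sum_{i=1}^I\tfrac12\|X_iQ_i-G\|^2\quad\text{subject to } G^\top G=\mathrm{Id}_K, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Let $P_i=X_iX_i^\dagger$, and let $P=\sum_iP_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_J$. The matrix $U_1$ of the $K$ leading eigenvectors solves (1). We assume that some view has rank at least $K$, so $1\le\lambda_K\le\lambda_1\le I$.

Let $\operatorname{dist}(G)$ be the sine of the largest principal angle between $\mathcal R(G)$ and $\mathcal R(U_1)$. Let $\gamma<\pi/2$ be this angle for the orthonormal starting point $G^{(0)}$.

In one *round*, the server broadcasts one compressed $J\times K$ matrix and every node uploads one. A message may also carry $O(1)$ scalars, such as scale factors. Local arithmetic is exact. Expectations are conditional on the past, and RMS means root mean square.

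**Assumption 1.** Every call of the compressor satisfies $\mathbb E\|\mathcal C(\Delta)-\Delta\|^2\le(1-\delta)\|\Delta\|^2$, for a known $\delta\in(0,1]$. Calls may be biased and dependent.

**Assumption 2.** Given $V$ and a warm start $Q$, one call of the local solver returns $Q^+$ with $\mathbb E\|X_iQ^+-P_iV\|^2\le\frac14\|X_iQ-P_iV\|^2$.

A fixed number of gradient, conjugate gradient or variance-reduced stochastic steps satisfies Assumption 2. A fixed number of plain constant-step SGD iterations generally does not.

Theorem 1 of [1] assumes Assumption 1, bounded stochastic gradients, and a fixed local accuracy. It gives

$$\operatorname{dist}(G^{(r)})\le\tan\gamma\,(\lambda_{K+1}/\lambda_K)^r+O\big(\lambda_K/(\lambda_K-\lambda_{K+1})\big). \tag{2}$$

The stated failure probability is at least $2Ir\sqrt{2K(1-\delta)}/\delta$. Thus the error bound does not vanish, and the statement is informative only if $1-\delta<1/(8KI^2)$.

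Our algorithm receives numbers $0<g\le1-\lambda_{K+1}/\lambda_K$, $\Gamma\ge\max\{1,\tan\gamma\}$, and a failure probability $\omega\in(0,1)$. We write $L=\log(2IK\Gamma/(g\omega))$.

## 3. PROPOSED APPROACH

### 3.1. A Linear Subproblem

The method is built on linear systems

$$Z-AZD=B,\qquad A=W^\top PW. \tag{3}$$

All parties know $W$, and $\|W\|_2\le1$. The server holds $B$ and a symmetric $K\times K$ matrix $D$. For known $\lambda\in[\lambda_K/2,2I]$ and $g'\in[g/12,1]$, we require

$$0\preceq D\preceq\mathrm{Id}/\lambda,\qquad\|A\|_2\le(1-g')\lambda. \tag{4}$$

We keep the unknowns at the nodes. Let $\mathcal X$ be the space of tuples $y=(y_i)$, where $y_i\in\mathbb R^{J\times K}$ has columns in $\mathcal R(X_i)$. Define

$$\mathcal EV=(P_iWV)_i,\qquad\mathcal E^*y=\sum_iW^\top y_i,\qquad\mathcal Ay=\mathcal E(\mathcal E^*y\,D).$$

Since $\mathcal E^*\mathcal E=A$, the spectrum of $\mathcal A$ lies in $[0,1-g']$. If $x^\star=\mathcal EB+\mathcal Ax^\star$, then $Z=B+\mathcal E^*x^\star D$ solves (3).

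### 3.2. Error Feedback with Third-Order Prediction

As in [1, 13], a matrix $V$ is *transmitted* by repeating $\widehat V\leftarrow\widehat V+\mathcal C(V-\widehat V)$ on a copy held at both ends. Each repetition multiplies the RMS error by at most $\sqrt{1-\delta}$.

The procedure $\texttt{Exchange}(s,y)$ updates a state $s=((M_i),V,H)$ in three steps.

1. Node $i$ transmits $W^\top y_i$ into the copy $M_i$.
2. The server transmits $\sum_iM_iD$ into the broadcast copy $V$.
3. The nodes move $H\in\mathcal X$ toward $\mathcal EV$ with their local solvers.

The error-free state is $\mathcal Ly=((W^\top y_i)_i,\ \mathcal E^*yD,\ \mathcal Ay)$.

We start each exchange from an extrapolation of the last three states, which every party forms on its own copies. The next lemma shows that an error reduction by a *constant* factor then suffices for Nesterov's acceleration. High-order differences come from sigma-delta quantization [14], and the proof is a small-gain argument in the spirit of [15].

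**Lemma 1.** *Let $\mathcal T$ be self-adjoint on a Euclidean space with norm $|\cdot|$, with spectrum in $[0,1-q^2]$, $0<q\le1$. Let $\mathcal T=\mathcal O\mathcal L$, where the linear map $\mathcal L$ takes values in a normed space, $\|\mathcal O\|\le1$ and $\|\mathcal L\|\le2$. Suppose that $\texttt{Refine}(s,y)$ returns a state at RMS distance at most $10^{-5}\|s-\mathcal Ly\|$ from $\mathcal Ly$. Put $\beta=(1-q)/(1+q)$, let $x_0$, $y_0$ and all earlier terms be zero, and iterate*

$$\begin{aligned}s_k&=\texttt{Refine}(3s_{k-1}-3s_{k-2}+s_{k-3},\,y_k),\\ x_{k+1}&=b+\mathcal Os_k,\qquad y_{k+1}=x_{k+1}+\beta(x_{k+1}-x_k).\end{aligned}$$

*Then $x_k$ is at RMS distance at most $16q^{-4}(1+q/2)^{-k}|b|$ from $(\mathrm{Id}-\mathcal T)^{-1}b$.*

For a general compressor, we take $\mathcal T=\mathcal A$, $\mathcal Os=H$, $b\approx\mathcal EB$ and $\texttt{Refine}=\texttt{Exchange}$.

### 3.3. Choice of Compressor

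A better rate is possible when the errors do not concentrate in any direction.

**Assumption 3.** Calls use independent randomness, $\mathbb E\,\mathcal C(\Delta)=\delta\Delta$, and $\operatorname{Var}\langle\mathcal C(\Delta),Y\rangle\le\delta\|\Delta\|^2\|Y\|^2/(JK)$ for all $Y$.

Suppose that $\mathcal U$ is unbiased and $\operatorname{Var}\langle\mathcal U(\Delta),Y\rangle\le\varpi\|\Delta\|^2\|Y\|^2/(JK)$. Then $\mathcal C=\delta\,\mathcal U$ satisfies Assumptions 1 and 3 with $\delta=1/(1+\varpi)$. Two examples use shared random seeds.

- The $S$-level quantizer of [1] has independent centered errors of variance at most $\|\Delta\|_{\max}^2/(4S^2)$. Applied after a uniformly random rotation, as in [16], it has $\varpi=O(\log(2JK)/S^2)$.
- With independent standard Gaussian matrices $\Omega_l$, the one-bit estimator of [17] is
$$\mathcal U(\Delta)=\frac{\sqrt{\pi/2}\,\|\Delta\|}{k}\sum_{l=1}^k\operatorname{sgn}\langle\Omega_l,\Delta\rangle\,\Omega_l. \tag{5}$$
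It is unbiased, with $\varpi=\pi JK/(2k)$. It sends $k$ bits and one scalar, and $\delta\ge k/(3JK)$ for $k\le JK$.

The share of such errors that matters is measured by

$$\rho_*=\frac1{2J}\sum_{l=1}^Jt_l\Big(t_l+\frac1{\lambda_K}\Big),\qquad t_l=\min\{1,\lambda_l/\lambda_K\}.$$

Since $\operatorname{tr}P\le\sum_iN_i$ and $\operatorname{tr}P\le\|P\|^2$, we have

$$\rho_*\le\min\Big\{1,\ \frac{\sum_iN_i}{\lambda_KJ},\ \frac{\|P\|^2}{\lambda_K^2J}\Big\}.$$

Under Assumption 3, the algorithm also receives some $\rho\in[\rho_*,1]$. If $\lambda_K=\Theta(I)$, then $\rho$ can be of the order of the average of $N_i/J$.

### 3.4. Acceleration Inside a Single Transmission Time

Suppose that Assumption 3 holds, and let

$$\tau=10^{-6},\qquad\mu=\max\{g',\,4000\,\tau^{-3}\sqrt\rho\},\qquad\mathcal K=(1+\mu)\mathrm{Id}-\mathcal A.$$

If $\mu>1$, we use the method of Sec. 3.2. Otherwise, we run $n=\lceil3/(\tau\sqrt\mu)\rceil$ Chebyshev steps within $O(n+1/\delta)$ rounds.

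Write $\nabla d_t=d_t-d_{t-1}$. To approximate $\mathcal K^{-1}b'$, the procedure $\texttt{Inner}(b')$ starts all sequences at zero, with $d_0=0$. It repeats the following steps for $t=0,\dots,n-1$. Each message is the average of $\lceil1/(\delta n)\rceil$ calls of $\mathcal C/\delta$.

**Uplink.** Node $i$ sends the *second* difference $W^\top\nabla^2d_{t,i}$. The server adds the messages and sums twice over time, which gives an estimate $M_t$ of $\mathcal E^*d_t$.

**Downlink.** The server sends the *first* difference $(\nabla M_t)D$. The nodes sum once over time, which gives $V_t$.

**Node operations.** The nodes compute $H_t\approx\mathcal EV_t$ from a zero start, and set $\nabla^2d_{t+1}=b'-(1+\mu)d_t+H_t$.

The output is $\frac1n\sum_{t<n}d_t$. Compressing differences follows [18]. Using different orders on the two links prevents their variances from multiplying.

As in Catalyst [19], we now accelerate the resolvent $\mathcal T=\mu\mathcal K^{-1}$. The state is a pair $(z,s)$, and $\texttt{Refine}((z,s),y)$ has three steps.

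1. Take $H$ from $\texttt{Exchange}(s,z)$.
2. Set $z'=z+\texttt{Inner}(\mu y-(1+\mu)z+H)$.
3. Return $(z',\texttt{Exchange}(s,z'))$.

### 3.5. From Linear Systems to the Subspace

Algorithm 1 first applies shift-and-invert iterations [11]. Between shifts, it flattens the large eigenvalues by a congruence, so that all $K$ components are handled together. It then takes Newton steps for the invariant subspace [20], with geometrically growing precision [21]. A hat denotes a decoded broadcast, and $C_0,\dots,C_3$ are absolute constants.

---
**Algorithm 1: `AccMaxVar`**

Set $W=\mathrm{Id}$, $u=h=I$ and $m=\lceil C_2L\rceil$.

*Phase 1.* Repeat, at precision $\exp(-C_3L)$:

1. Put $A=W^\top PW$ and $\lambda=u+h$. Compute $Y=[h(\lambda\,\mathrm{Id}-A)^{-1}]^mG^{(0)}$ by $m$ systems (3), with $D=\mathrm{Id}/\lambda$ and $g'=h/(2\lambda)$.
2. Let $G$ be an orthonormal basis of $\mathcal R(Y)$. If $h\le gu/2$, go to Phase 2.
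3. Compute $AG$, and let $\Lambda$ be the symmetric part of $G^\top(AG)$. Let $w$ be $h/3$ plus the $K$th largest eigenvalue of $G\Lambda G^\top$.
4. With $\psi(x)=\sqrt{w/\max\{x,w\}}$, broadcast $F=G(\mathrm{Id}-\psi(\Lambda))^{1/2}$. Set $W\leftarrow W(\mathrm{Id}-\widehat F\widehat F^\top)$, $u\leftarrow\min\{u,w\}$ and $h\leftarrow h/2$.

*Phase 2.* For $k=0,1,\dots$, at precision $a_k^2$, where $a_k=\exp(-C_0L(3/2)^k)$:

5. Broadcast $G$ and set $W=\mathrm{Id}-\widehat G\widehat G^\top$. Compute $PG$. Let $\Lambda$ be the symmetric part of $G^\top(PG)$, and let $B=(\mathrm{Id}-GG^\top)(PG)$.
6. Solve $Z\Lambda-W^\top PWZ=B$ through (3), with $D=\Lambda^{-1}$, $\lambda=\lambda_{\min}(\Lambda)$ and $g'=g/2$.
7. Replace $G$ by an orthonormal basis of $\mathcal R(G+Z)$.

---

### 3.6. Convergence Analysis

Let $G^{(r)}$ be the server's latest basis after $r$ rounds. We consider two cases.

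**(a)** Under Assumptions 1 and 2, put
$$\ell=1+\frac{\log(2I/\lambda_K)}{\log(1/(1-\delta))},\qquad T(g)=\frac{\ell}{\sqrt g},$$
with $\ell=1$ if $\delta=1$.

**(b)** Under Assumptions 1–3, with $\rho\in[\rho_*,1]$ supplied, put
$$\ell=\frac1\delta,\qquad T(g)=\frac1{\sqrt g}+\frac1\delta\Big(1+\frac{\rho^{1/4}}{\sqrt g}\Big).$$

**Proposition 1.** *Let $0<\eta\le g/(2I)$. In either case, a system (3) satisfying (4) is solved in $O(T(g')\log(1/\eta))$ rounds. Broadcasting $B$, or computing $W^\top PWB$ with $\|W\|_2\le1$, takes $O(\ell\log(1/\eta))$ rounds. Each operation has error at most $\eta\|B\|$ with probability at least $1-\eta$.*

This is the meaning of "precision $\eta$" in Algorithm 1.

**Theorem 1.** *Let $g$, $\Gamma$ and $\omega$ be as in Sec. 2, and let $T=T(g)$ in case (a) or (b). There is an absolute constant $C$ such that, with probability at least $1-\omega$, simultaneously for all $r\ge0$,*

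$$\operatorname{dist}(G^{(r)})\le\exp\Big(-\frac{r-r_0}{CT}\Big),\qquad r_0=C(TL^2+\ell L^3).$$

*Each node calls its local solver $O(\log(2I/g))$ times per round.*

Compared with (2), there is no error floor, the confidence does not decay with $r$, and every $\delta>0$ is allowed. Moreover, $\ell\le2$ whenever the guarantee of [1] is informative. In that regime, the rounds per digit of accuracy scale as $g^{-1/2}$ instead of $g^{-1}$. The proofs are in the appendices.

**Corollary 1.** *Under Assumption 2, use (5) with $k=\lceil JK\max\{\rho^{1/4},\sqrt g\}\rceil$. With probability at least $1-\omega$, accuracy $\varepsilon$ is reached in $O(g^{-1/2}(L^3+\log(1/\varepsilon)))$ rounds. Besides $O(1)$ scalars per round, each link carries*

$$O\Big(JK\big(1+\rho^{1/4}g^{-1/2}\big)\big(L^3+\log(1/\varepsilon)\big)\Big)\ \text{bits}.$$

*Proof.* We have $\delta\ge\frac13\max\{\rho^{1/4},\sqrt g\}$, so $T\le7/\sqrt g$. Multiply the number of rounds by $k$. The ceiling costs at most a factor of two, since $\rho\ge K/(2J)$. ∎

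For $\rho=O(g^2)$ and $\varepsilon\le\exp(-L^3)$, the count is $O(JK\log(1/\varepsilon))$. Sending even one bit per entry in each of these rounds would cost a factor of order $g^{-1/2}$ more.

## 4. LOWER BOUNDS

In a *linear-span method*, every party keeps a subspace of $\mathbb R^J$, initially $\mathcal R(G^{(0)})$. Received columns are added to it, and the subspace of node $i$ is closed under $P_i$. Messages and the output have columns in the subspace of the party that produces them, with arbitrary coefficients. The next proof adapts the chain argument of [8].

**Theorem 2.** *Let $\mathcal C(\Delta)$ equal $\Delta$ with probability $\delta$ and zero otherwise, independently across calls. For all $I\ge2$, $K\ge1$, $0<g\le1/24$ and $r$, there is an instance with $\lambda_K=I$, relative gap at least $g$, $\tan\gamma\le g^{-1/4}$ and arbitrarily small $\rho_*$, on which every linear-span method satisfies*

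$$\operatorname{dist}(G^{(r)})\ge\tfrac14g^{1/4}\exp(-50\,\delta\sqrt g\,r)$$

*with probability at least $0.9$.*

*Proof.* Put $\kappa=1-\sqrt{6g}\ge1/2$ and $n=\lfloor10\delta r\rfloor+2$. On coordinates $e_0,\dots,e_n$, define $w_j=(\kappa e_j-e_{j+1})/\sqrt{1+\kappa^2}$ for $0\le j<n$. View $i$ is the orthogonal complement of $\{w_j:j\equiv i\bmod2\}$. Add $K-1$ coordinates that belong to every view. Together with $e_0$, they form $G^{(0)}$. Appending zero rows makes $\rho_*$ arbitrarily small.

The vector $v=(\kappa^j)_j$ lies in all views, so $\lambda_K=I$. On the chain, $I\,\mathrm{Id}-P\succeq\frac I3\sum_jw_jw_j^\top$. The Gram matrix of the $w_j$ has smallest eigenvalue at least $1-2\kappa/(1+\kappa^2)\ge3g$. This gives the gap. Also, $\tan^2\gamma\le1/(1-\kappa)\le g^{-1/2}$.

Each $P_i$ is block diagonal, with blocks on at most two consecutive coordinates. By induction, after $b$ unerased broadcasts, no subspace involves a chain coordinate beyond $e_{b+1}$. Markov's inequality gives $b\le10\delta r$ with probability at least $0.9$. The output is then orthogonal to $e_n$, so $\operatorname{dist}(G^{(r)})\ge\kappa^n/\|v\|\ge\kappa^n\sqrt{1-\kappa^2}$. Finally, use $\kappa\ge\exp(-2\sqrt{6g})$. ∎

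Thus the rate in case (a) is optimal in this class when $\lambda_K=\Theta(I)$. This compressor meets every requirement of case (b) except the variance bound, so that bound cannot be dropped. Taking $\delta=1$ shows that, for small $\varepsilon$, the number of rounds in Corollary 1 cannot be improved in this class even without compression.

**Proposition 2.** *Let $J\ge2K$. Suppose that a randomized protocol with arbitrary prefix-free messages attains accuracy $\varepsilon$ with probability at least $1/2$ on all instances with $N_i=K$, relative gap at least $2/3$ and $\tan\gamma\le1$. Then each node sends at least $K(J-K)\log_2(1/(15I\varepsilon))-1$ bits in the worst case.*

*Proof.* Let all other nodes hold $G^{(0)}=[\mathrm{Id};0]$. In a coordinate plane, tilting the remaining node's direction by $\phi\in[0,\pi/4]$ tilts the leading eigenvector by $\chi$, where $\tan2\chi=\sin2\phi/(I-1+\cos2\phi)$. The two eigenvalues are at least $I-\frac12$ and at most $\frac12$. Every $\tan\chi\in[0,1/(3I)]$ is attained. By the SVD of $Y$, every $\mathcal R([\mathrm{Id};Y])$ with $\|Y\|_2\le1/(3I)$ is therefore the solution of an admissible instance.

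By volume, this ball contains at least $(15I\varepsilon)^{-K(J-K)}$ points that are $5\varepsilon$ apart in spectral norm. Their subspaces are at least $2.5\varepsilon$ apart. With the randomness fixed, $b$ bits from the node produce at most $2^b$ outputs, each correct for at most one point. Averaging over the points proves the claim. ∎

## 5. CONCLUSION

In this work, we gave a compressed algorithm for MAX-VAR GCCA that converges to the exact optimum at an accelerated rate. It needs bounds on the gap and the initial angle, and linearly convergent local solvers. With evenly spread unbiased errors, tall views and a small gap, a fraction of a bit per entry preserves the order of the uncompressed rate. The results are theoretical, and the constants are large. We have not shown that the exponent $1/4$ is optimal when $\rho\gg g^2$.

## APPENDIX A. PROOF OF LEMMA 1

Put $e_k=s_k-\mathcal Ly_k$ and $\sigma=1+q/2$. Over an arbitrary finite horizon, define $\|e\|_*^2=\sum_k\sigma^{2k}\mathbb E\|e_k\|^2$, and likewise for other sequences.

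The predicted state minus $\mathcal Ly_k$ equals $3e_{k-1}-3e_{k-2}+e_{k-3}-\mathcal L\nabla^3y_k$. Since $3\sigma+3\sigma^2+\sigma^3<15$,

$$\|e\|_*\le10^{-5}\big(2\|\nabla^3y\|_*+15\|e\|_*\big). \tag{6}$$

Consider components along an eigenvector of $\mathcal T$ with eigenvalue $a$. The generating functions $X,Y,E$ of $x_k,y_k,\mathcal Oe_k$ satisfy

$$X=\frac{w}{p(w)}\Big(\frac b{1-w}+E\Big),\qquad Y=(1+\beta-\beta w)X,$$

where $p(w)=1-aw(1+\beta-\beta w)$. We claim that $p$ has no zero in $|w|\le\sigma$, and that

$$|p(w)|\ge\max\{q^2/4,\ |1-w|^3/432\}\quad\text{for }|w|=\sigma. \tag{7}$$

Because $a\le1-q^2=4\beta/(1+\beta)^2$, we can write $p(w)=(1-zw)(1-\bar zw)$ with $\operatorname{Re}z\ge0$ and $|z|^2=a\beta\le(1-q)^2$. Put $d=|1-z|$, so that $d^2=p(1)=1-a$. Then $1-|z|\ge\max\{q,d^2/2\}$. For $|w|\le\sigma$, both factors of $p$ therefore have modulus at least

$$(1-|z|)/2\ge\max\{q/2,\ d^2/4\}.$$

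This excludes zeros and gives the first bound. For the second, let $|w|=\sigma$.

- If $|1-w|\ge3d$, both factors have modulus at least $|1-w|/2$. Since $|1-w|\le2.5$, we get $|p|\ge|1-w|^3/10$.
- Otherwise, note that the two factors differ by $w(z-\bar z)$, so the larger has modulus at least $|\operatorname{Im}z|$. Since $d\le1-|z|+\sqrt2|\operatorname{Im}z|$, this modulus is at least $d/4$. Hence $|p|\ge d^3/16\ge|1-w|^3/432$.

By Parseval's identity, the gain in $\|\cdot\|_*$ of a causal filter that is analytic on this disc is at most its maximum modulus on $|w|=\sigma$. There $|w(1+\beta-\beta w)|\le6$. Applying (7) to $(1-w)^3Y$ gives

$$\|\nabla^3y\|_*\le150q^{-2}|b|+2592\|e\|_*.$$

Together with (6), this yields $\|e\|_*\le q^{-2}|b|$. Finally, the component of the solution is $x^\star=b/p(1)$, and

$$X-\frac{x^\star}{1-w}=-\frac{(1-a\beta w)\,b}{p(w)p(1)}+\frac{wE}{p(w)}.$$

So $\|x-x^\star\|_*\le10q^{-4}|b|+6q^{-2}\|e\|_*\le16q^{-4}|b|$. ∎

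## APPENDIX B. PROOF OF PROPOSITION 1

**Norms.** Put $\varsigma=\lambda$ in case (a) and $\varsigma=1$ in case (b). On $\mathcal X$ and on states, use

$$|y|^2=\varsigma\sum_i\|y_i\|^2+\|\mathcal E^*y\|^2,\qquad\|s\|^2=\varsigma\sum_i\|M_i\|^2+\lambda^2\|V\|^2+|H|^2.$$

The operator $\mathcal A$ commutes with $\mathcal E\mathcal E^*$, so it is self-adjoint for $|\cdot|$. From (4), $|\mathcal EV|\le2\lambda\|V\|$ and $\|\mathcal L\|\le\sqrt2$.

Each local solve in `Exchange` and `Inner` is run until it reduces the RMS error in $|\cdot|$ by the factor $\nu_0=c(g/I)^2$, for a small absolute constant $c$. The norm $|\cdot|$ is within a factor $\sqrt{1+2I}$ of a multiple of the Frobenius norm. So this takes $O(\log(2I/g))$ calls.

**Filtering in case (b).** Say that a centered error $e$ has *level* $\sigma$ if $\mathbb E\langle e,Y\rangle^2\le\sigma^2\|Y\|^2/(JK)$ for all $Y$. Squared levels of independent errors add. Averaging $t$ calls of $\mathcal C(\Delta)/\delta$ leaves an error of level $\|\Delta\|/\sqrt{\delta t}$.

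The $l$th eigenvalue of $A$ is at most $\min\{\lambda_l,\lambda\}\le2\lambda t_l$. Hence an error of level $\sigma$ satisfies

$$\mathbb E\|e\|^2\le\sigma^2,\qquad\mathbb E|\mathcal Ee|^2\le\sigma^2\operatorname{tr}(A+A^2)/J\le9\rho\lambda^2\sigma^2. \tag{8}$$

**Analysis of `Exchange`.** Let $\kappa=\max\{1,\sqrt{I/\lambda}\}$ in case (a) and $\kappa=1$ in case (b). Put $\nu=\tau/(10\kappa)$, with $\tau=10^{-6}$.

Each transmission is run to reduce its RMS error by the factor $\nu$. In case (a), this takes $O(\ell)$ repetitions. In case (b), we instead add to the copy the average of $\lceil1/(\delta\nu^2)\rceil=O(\ell)$ calls of $\mathcal C/\delta$ on the difference.

Let $e_M,e_V,e_H$ be the norms of the three blocks of $s-\mathcal Ly$, and let primes denote their RMS values afterwards. The sum of the uplink errors has RMS at most $\kappa\nu e_M$. This follows from Cauchy–Schwarz in case (a) and from independence in case (b). The triangle inequality then gives

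$$e_M'\le\nu e_M,\qquad e_V'\le\nu(e_V+2\kappa e_M),\qquad e_H'\le\nu(e_H+4e_V+8\kappa e_M).$$

So `Exchange` reduces $\|s-\mathcal Ly\|$ by the factor $10\kappa\nu=\tau$ in RMS. Lemma 1 applies with $q=\sqrt{g'}$, at $O(\ell)$ rounds per iteration. This gives the required rate in case (a). It also does so in case (b) if $\mu>1$, since $\rho$ is then bounded below by an absolute constant.

From now on, consider case (b) with $\mu\le1$. The new value of $H-\mathcal Ay$ consists of the two transmission errors, passed through $\mathcal E$, and the local error. By (8),

$$\operatorname{RMS}|H-\mathcal Ay|\le3\sqrt\rho\,\nu(2e_M+e_V)+\nu_0(e_H+2e_V')\le\tfrac12\tau\mu\|s-\mathcal Ly\|. \tag{9}$$

**Analysis of `Inner`.** We show that its output $\bar d$ satisfies

$$\operatorname{RMS}|\mathcal K\bar d-b'|\le\tau|b'|. \tag{10}$$

Write an eigenvalue of $\mathcal K$ as $2-2\cos\theta\in[\mu,2]$. The noise-free trajectory $d^\circ$ obeys, along its eigenvector,

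$$\nabla^2d^\circ_{t+1}=b'-\mathcal Kd_t^\circ=\frac{\cos((t+\frac12)\theta)}{\cos(\theta/2)}\,b'. \tag{11}$$

The multiplier has modulus at most $\sqrt2$. Its average over $t<n$ is $\sin(n\theta)/(n\sin\theta)$. This has modulus at most $\tau/2$, because $\sin^2\theta\ge\mu/2$.

Let $\zeta_t$ be the summed uplink error, $\xi_t$ the downlink error, and $\epsilon_t$ the local error. The first two are martingale difference sequences. With $\nabla^{-1}$ denoting summation over time,

$$\varphi_t:=H_t-\mathcal Ad_t=\mathcal E(\nabla^{-2}\zeta)_tD+\mathcal E(\nabla^{-1}\xi)_t+\epsilon_t.$$

Put $\Phi=\max_{t\le n}\operatorname{RMS}|\nabla^2d_t|$. In each message, the squared level is at most $n$ times the squared norm of the input. So $\zeta_t$ has RMS level at most $\sqrt n\,\Phi$. Consequently,

$$\nabla M_t=\mathcal E^*\nabla d_t+(\nabla^{-1}\zeta)_t$$

has RMS at most $2n\Phi$, and $\xi_t$ has RMS level at most $2n^{3/2}\Phi/\lambda$. By (8),

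$$\operatorname{RMS}|\mathcal E\zeta_tD|\le3\sqrt{\rho n}\,\Phi,\qquad\operatorname{RMS}|\mathcal E\xi_t|\le6\sqrt\rho\,n^{3/2}\Phi.$$

It follows that $\operatorname{RMS}|\mathcal EV_t|\le(1+9\sqrt\rho)n^2\Phi\le2n^2\Phi$. Hence $\operatorname{RMS}|\epsilon_t|\le2\nu_0n^2\Phi$.

The deviation $u=d-d^\circ$ satisfies $\nabla^2u_{t+1}=\varphi_t-\mathcal Ku_t$. Decompose $\varphi$ into steps and use (11). Both $\mathcal Ku_t$ and $\nabla^2u_{t+1}$ then have the form $\sum_{j\le t}\mathcal S_{t-j}\nabla\varphi_j$, with fixed operators of norm at most $3$.

In this sum, each $\mathcal E\zeta_jD$ has a coefficient of norm at most $3n$, each $\mathcal E\xi_j$ at most $3$, and each $\epsilon_j$ at most $6$. Use orthogonality for the two martingales and the triangle inequality for the rest. The RMS of either quantity is at most

$$(27\sqrt\rho\,n^2+12\nu_0n^3)\Phi\le\tau\Phi/4.$$

The last inequality uses $n\le4/(\tau\sqrt\mu)$ and the choices of $\mu$ and $\nu_0$. Hence $\Phi\le\sqrt2|b'|+\tau\Phi/4$, so $\Phi\le2|b'|$. Thus $\operatorname{RMS}|\mathcal Ku_t|\le\tau|b'|/2$, and (10) follows.

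**Analysis of `Refine`.** Give pairs the norm $\|(z,s)\|^2=|\mathcal Kz|^2/\mu^2+\|s\|^2$, and note that $|z|\le|\mathcal Kz|/\mu$. Put $z^\star=\mu\mathcal K^{-1}y$. The map $y\mapsto(z^\star,\mathcal Lz^\star)$ has norm at most $2$. The map $(z,s)\mapsto z$ has norm at most $1$.

Let $e$ be the distance from $(z,s)$ to $(z^\star,\mathcal Lz^\star)$. Then $\|s-\mathcal Lz\|\le2e$. By (9), the input of `Inner` is within RMS distance $\tau\mu e$ of $\mathcal K(z^\star-z)$, whose norm is at most $\mu e$. So (10) gives $\operatorname{RMS}|\mathcal K(z'-z^\star)|\le3\tau\mu e$.

The last exchange ends within RMS distance $2\tau e$ of $\mathcal Lz'$, and hence within $7\tau e$ of $\mathcal Lz^\star$. The total RMS distance is at most $8\tau e\le10^{-5}e$.

Lemma 1 therefore applies with $q^2=g'/(\mu+g')$. If $x^\star=b+\mathcal Ax^\star$, then $\tilde x=x^\star+b/\mu$ solves $\tilde x=b/\mu+\mathcal T\tilde x$. So we run the lemma with $b/\mu$ and subtract $b/\mu$ at the end. The number of rounds per digit of accuracy is

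$$O\big(\sqrt{\mu/g'}\,(\mu^{-1/2}+\delta^{-1})\big)=O(T(g')).$$

**High precision.** Repeated transmission and repeated local calls achieve relative RMS error $\eta^{O(1)}$ in $O(\ell\log(1/\eta))$ rounds, with one local call per round. This handles broadcasts, products, the computation of $b\approx\mathcal EB$, and the final upload of $\mathcal E^*x^\star$.

These errors are amplified only by powers of $2I/g\le1/\eta$. The same is true of the prefactor in Lemma 1. We can thus reach RMS error $\eta^2\|B\|$ within the stated budgets. Markov's inequality completes the proof. ∎

## APPENDIX C. PROOF OF THEOREM 1

We use Weyl's inequality and the following standard facts [22].

- A symmetric perturbation of spectral norm $\epsilon<\Delta/2$ moves a leading eigenspace with gap $\Delta$ by at most $2\epsilon/\Delta$ (Davis–Kahan).
- A $c$-Lipschitz function, applied to the eigenvalues of symmetric matrices, is $c$-Lipschitz in the Frobenius norm.
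- If $\|\widehat Y-Y\|_2<\sigma_K(Y)$ for $J\times K$ matrices, their ranges are within distance $\|\widehat Y-Y\|_2/\sigma_K(Y)$.

Choose $C_0,C_1,C_2,C_3$ large, in this order. Put $\zeta=\exp(-C_1L)$ and $\eta=\exp(-C_3L)$. We argue on the event that every operation meets its precision, and bound the probability of this event at the end.

**Invariant of Phase 1.** At the start of stage $j=0,1,\dots$, we claim that

$$h>g\lambda_K/4,\qquad\lambda_K\le u\le\min\{I,\lambda_K+h\},\qquad\|A-\min(P,u)\|\le j\zeta. \tag{12}$$

Here the minimum acts on eigenvalues. The claim holds for $j=0$. The first inequality persists because the previous stage did not stop. It also shows that there are $O(L)$ stages.

Let $\alpha_l$ be the decreasing eigenvalues of $A$, and let $[V_1,V_2]$ be its eigenvectors, split after the $K$th. The matrix $\min(P,u)$ has leading eigenspace $\mathcal R(U_1)$ and gap at least $g$. So, for large $C_1$,

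$$|\alpha_l-\min\{\lambda_l,u\}|\le h/100,\quad\operatorname{dist}(V_1)\le2j\zeta/g,\quad\sigma_K(V_1^\top G^{(0)})\ge1/(2\Gamma).$$

In particular, (4) holds in step 1, with $g'\ge g/12$.

**The computed subspace.** The function $f(x)=h/(u+h-x)$ lies in $(0,2]$ on the spectrum of $A$, and $f(\alpha_K)\ge1/3$. The exact matrix $Y=f(A)^mG^{(0)}$ therefore has $\sigma_K(Y)\ge3^{-m}/(2\Gamma)$. The computed matrix differs from it by at most $m3^m\sqrt K\eta$.

Also $\mathcal R(Y)=\mathcal R(V_1+V_2E)$, where for $k\le K<l$,

$$E_{lk}=\big(f(\alpha_l)/f(\alpha_k)\big)^m\big[V_2^\top G^{(0)}(V_1^\top G^{(0)})^{-1}\big]_{lk}.$$

If $\alpha_k-\alpha_l\ge h/10$, then $f(\alpha_l)/f(\alpha_k)\le30/31$. Set these entries of $E$ to zero, call the result $E'$, and let $\Pi$ be the projector onto $\mathcal R(V_1+V_2E')$. Then

$$\|GG^\top-\Pi\|_2\le\exp(O(L))\big[(30/31)^m+m9^m\eta\big].$$

Choosing $C_2$ and then $C_3$, we obtain

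$$\|GG^\top-\Pi\|_2,\quad\|G\Lambda G^\top-\Pi A\Pi\|,\quad\|\widehat F\widehat F^\top-FF^\top\|\ \le\ \zeta/(4I). \tag{13}$$

By construction, $\mathcal R(\Pi)$ contains every eigenvector with $\alpha_k\ge\alpha_K+h/10$. It lies in the span of the eigenvectors with $\alpha_l>\alpha_K-h/10$.

**Flattening.** The second property puts the $K$th eigenvalue of $\Pi A\Pi$ in $[\alpha_K-h/10,\alpha_K]$. By (13),

$$\lambda_K+0.2h\le w\le\lambda_K+0.4h.$$

This proves the middle part of (12) for the next stage.

Since $w\ge\alpha_K+h/10$, all eigenvectors of $A$ with eigenvalue above $w$ lie in $\mathcal R(\Pi)$. On their orthogonal complement, both $A$ and $\Pi A\Pi$ are at most $w$. Hence $\psi(\Pi A\Pi)=\psi(A)$.

The function $\psi$ is $\frac12$-Lipschitz, and $\psi(G\Lambda G^\top)=\mathrm{Id}-FF^\top$. So the contraction $W'=\mathrm{Id}-\widehat F\widehat F^\top$ is within $\zeta/(2I)$ of $\psi(A)$. As $\psi(x)^2x=\min\{x,w\}$ and $\|A\|_2\le I$, we get

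$$\|W'AW'-\min(A,w)\|\le\zeta.$$

The map $\min(\cdot,w)$ is $1$-Lipschitz, which completes the induction for (12).

**End and cost of Phase 1.** At the last stage, $h\le g(\lambda_K+h)/2$, so $h\le g\lambda_K$. Then $\alpha_K-\alpha_{K+1}\ge h/10$ and $E'=0$. Thus $\operatorname{dist}(G)\le\zeta+2j\zeta/g\le a_0$.

The parameter $g'$ of a stage satisfies $(g')^{-1/2}\le2+\sqrt{2\lambda_K/h}$. Summed over the stages, this is $O(L+g^{-1/2})$. Also $T(g')\le\ell+T\sqrt{g/g'}$ and $T\sqrt g\le3\ell$. So the values $T(g')$ sum to $O(T+\ell L)$. Each stage has $O(L)$ operations with $\log(1/\eta)=O(L)$. Phase 1 therefore takes $O(TL^2+\ell L^3)$ rounds.

**Phase 2.** Suppose that $\operatorname{dist}(G)\le a=a_k$. Put

$$\Pi_\perp=\mathrm{Id}-GG^\top,\quad\Lambda_0=G^\top PG,\quad B_0=\Pi_\perp PG,\quad A_0=\Pi_\perp P\Pi_\perp.$$

Then $\lambda_{\min}(\Lambda_0)\ge\lambda_K(1-a^2)$ and $\|A_0\|_2\le\lambda_{K+1}+Ia^2$. The computed $\Lambda$, $B$ and $A=W^\top PW$ differ from these matrices by $O(\sqrt KIa^2)$. For large $C_0$, it follows that $\lambda\ge(1-g/4)\lambda_K$ and $\|A\|_2\le(1-g/2)\lambda$. So (4) holds, and the inverse of $Z\mapsto Z\Lambda-AZ$ has norm at most $4/g$.

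Write $\mathcal R(U_1)=\mathcal R(G+Z_\star)$, with $G^\top Z_\star=0$ and $\|Z_\star\|_2\le2a$. Invariance of this subspace under $P$ gives

$$Z_\star\Lambda_0-A_0Z_\star=B_0-Z_\star B_0^\top Z_\star.$$

Hence $Z_\star$ solves the computed system up to a residual of norm $O(\sqrt KIa^2)$. Including the error of the solver, we obtain

$$\|Z-Z_\star\|=O(\sqrt KIa^2/g)\le a^{3/2}=a_{k+1}.$$

Since $\sigma_K(G+Z_\star)\ge1$, the new basis has $\operatorname{dist}(G)\le a_{k+1}$.

**Time and probability.** Steps $0,\dots,k$ of Phase 2 take $O(T\log(1/a_k))$ rounds in total, because their costs grow geometrically. While step $k$ runs, the current basis has error at most $a_k$. This gives the stated bound for $r>r_0$, and the bound is trivial for $r\le r_0$.

The probability that any operation fails is at most $O(L^2)\eta+3\sum_ka_k^2\le\omega$. The count of local calls was given in Appendix B. ∎
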